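# The Price of Cancellation in Stochastic Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Wei and Zimmert showed that regret in stochastic path (SP) problems scales with the net reward of an episode, however much positive and negative rewards cancel. Their learner knows the reward function. We show that their guarantee fails by a polynomial factor when the reward function is redrawn in each episode from an unknown distribution. Suppose that there are $S$ states and $A$ actions, that the transitions are known, that episodes last at most $H\le S$ steps, and that the return from every state has second moment at most one. We prove that the minimax regret over $K$ episodes, for large enough $K$, is
$$\Theta\big(\sqrt{HSAK}/\ln H\big),$$
with universal constants. If the rewards have one sign, it is $\tilde O(\sqrt{SAK})$. The lower bound hides the good actions behind wavelet noise that nearly cancels on every segment of a path. The matching algorithm uses a new reward estimator whose variance is controlled by the Hilbert transform.

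## 1 Introduction

Consider an online shop that treats each customer session as an episode. Money moves in both directions during a session: the shop grants a discount, makes a sale, pays a fee, issues a refund. The balance can stay small even when the turnover is large. The individual amounts depend on the customer, and the shop has to learn their averages.

Dann, Wei and Zimmert (2023) introduced the *stochastic path* (SP) problem to model episodes with rewards of both signs. Its one-signed special cases are *stochastic longest path* (SLP) and *stochastic shortest path* (SSP). For a fixed and known reward function, they proved a regret bound with leading term $R\sqrt{SAK}$. Here $R$ measures the balance $|\sum_t r_t|$, whereas earlier analyses depended on the turnover $\sum_t|r_t|$. In their model, cancellation is free.

Knowledge of the rewards is usually treated as a harmless simplification, because transitions are considered the harder part to learn. We ask whether it can be dropped in SP when each episode brings its own reward function, drawn i.i.d. Our contributions are as follows.

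1. We prove a lower bound of order $\sqrt{HSAK}/\ln H$ on instances where $R$ and the other reward scales in the bound of Dann et al. are at most one. It holds even if the transitions are known and every collected reward is observed. For $H=S$, it exceeds their leading term by a factor $\sqrt S/\ln S$.
2. We match this bound up to a constant factor when the transitions are known. Using only the return of each episode gives the rate $\sqrt{HSAK}$, so observing the individual rewards is worth exactly a factor of order $\ln H$.
3. We complete the picture with two applications of standard techniques. SLP and SSP keep the rate $\tilde O(R\sqrt{SAK})$, so mixed signs cause the loss. Cycles and unbounded horizons cannot raise the loss beyond $\tilde O(\sqrt S)$.

Table 1 collects these bounds.

**Table 1.** Leading terms of the regret. In the last three rows the transitions are known. The lower bounds therefore also hold for unknown transitions.

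| Setting | Rewards | Regret | |
|---|---|---|---|
| SP | fixed, known | $\tilde O(R\sqrt{SAK})$ | Dann et al. (2023) |
| SP, at most $H$ steps, $R_{\max}\le u$ | random | $\Theta\big(\min\{1,\frac{u}{\ln H}\}\sqrt{HSAK}\big)$ | Theorems 1 and 2 |
| SP, any horizon, $R\le1$ | random | $\tilde\Theta(S\sqrt{AK})$ | Theorem 1, Proposition 4 |
| SLP and SSP | random | $\tilde O(R\sqrt{SAK})$ | Proposition 5 |

**Related work.** For non-negative Markov rewards with returns in $[0,1]$, the leading regret term is $\tilde O(\sqrt{SAK})$ (Zhang et al., 2021; Zhou et al., 2026). Chen (2026) recently proved a lower bound in that setting that is larger than $\sqrt{SAK}$ by a factor $\sqrt{\ln\ln\ln S}$. As in these works, our $S$ counts all states. Our factor $\sqrt H$ is therefore not the familiar one caused by step-dependent transitions.

In combinatorial semi-bandits, $\sqrt{HSAK}$ is the classical rate for returns of order $H$ (Audibert et al., 2014). The closest results for returns of order one concern learners that see *only* the return. For such learners, Cohen et al. (2017) proved lower bounds using noise shared by all steps, and Maiti et al. (2025) obtained near-optimal bounds on directed acyclic graphs. Shared noise can be subtracted once individual rewards are visible, so our lower bound needs a different construction. Our estimator generalizes that of Maiti et al. Our construction also addresses a question of Zhou et al. (2024) about negative correlations in semi-bandits.

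The noise we use comes from differential privacy. It is a bounded version of the wavelet mechanism of Xiao et al. (2011), a relative of the tree counter of Dwork et al. (2010). Dekel et al. (2014) used multi-scale noise in a lower bound for bandits with switching costs. The pairing of a dyadic decomposition with the Hilbert kernel is classical in the study of triangular truncation (Kwapień and Pełczyński, 1970).

## 2 Preliminaries

An SP instance has a set $\mathcal S$ of $S$ states, $A$ actions, an initial state $s_{\rm init}$, a terminal state $g\notin\mathcal S$, and a transition kernel $P$. Following Dann et al., we assume that every policy reaches $g$ almost surely from every state.

We depart from their model in one respect. The reward function $r\in[-1,1]^{\mathcal S\times[A]}$ is random, with an unknown law $\mathcal D$ and mean $\bar r$. Its entries may be correlated. The instance is an SLP if $r\ge0$ always, and an SSP if $r\le0$ always.

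A policy maps state-action histories to actions. The *return* of an episode of length $\tau$ is $G=\sum_{t=1}^\tau r(s_t,a_t)$. Expectations $\mathbb E^\pi$ are over both the trajectory and $r\sim\mathcal D$. Let $V^\star(s)=\sup_\pi\mathbb E^\pi[G\mid s_1=s]$ and $B_\star=\max_s|V^\star(s)|$. Define
$$R^2=\sup_\pi\mathbb E^\pi[G^2\mid s_1=s_{\rm init}],\qquad R_{\max}^2=\max_s\sup_\pi\mathbb E^\pi[G^2\mid s_1=s].$$
Let $T_{\max}$ be the largest expected episode length over all policies and starting states. When $\mathcal D$ is a point mass, these are the quantities of Dann et al. The same bounds cover randomized policies, which are mixtures of deterministic ones.

**Definition.** For $H\ge3$ and $u\ge1$, the class $\mathcal M(H,u)$ consists of the instances in which $R_{\max}\le u$ and every episode lasts at most $H$ steps. We write
$$\rho=\min\{1,\ u/\ln H\}.$$

### 2.1 Learning Protocol

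Before episode $k\in[K]$, a hidden function $r_k\sim\mathcal D$ is drawn independently of the past. The learner starts at $s_{\rm init}$. After each action it observes $r_k(s_t,a_t)$ and the next state. It may use all of its observations, including rewards from the current episode. The regret $\mathrm{Reg}_K$ is $KV^\star(s_{\rm init})$ minus the total reward collected.

### 2.2 Notation

We write $e=(s,a)$ for a state-action pair. The symbols $O,\Omega,\Theta$ hide universal constants, and their tilde versions also hide logarithms of $S,A,K$.

In the upper bounds we delete states that cannot be reached from $s_{\rm init}$. With $q(s)=\sum_aq(s,a)$, the occupancy measures form the polytope
$$\mathcal Q=\Big\{q\ge0:\ q(s)=\mathbb I\{s=s_{\rm init}\}+\sum_eq(e)P(s\mid e)\ \text{ for all }s\Big\}.$$
It contains a strictly positive point. Each such point $q$ is the occupancy measure of the policy $\pi_q(a\mid s)=q(s,a)/q(s)$. Moreover, $V^\star(s_{\rm init})=\max_{q\in\mathcal Q}\langle q,\bar r\rangle$.

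## 3 A Lower Bound for General Stochastic Path (SP)

For known rewards and known $B_\star$, Dann et al. obtain regret $\tilde O(R\sqrt{SAK}+R_{\max}SA+B_\star S^2A)$, with a logarithmic dependence on the number of steps. Our main result rules out such a bound for random rewards.

**Theorem 1.** *Let $3\le H\le S$, $A\ge2$, $K\ge HSA$ and $u\ge1$. There is a kernel $P$, with episodes of at most $H$ steps, such that the following hold for every learner, even one that knows $P$.*

*(a) For some $\mathcal D$, we have $R_{\max}\le u$ and $B_\star\le1$, every return from $s_{\rm init}$ lies in $[-1,1]$, and*
$$\mathbb E[\mathrm{Reg}_K]=\Omega\big(\rho\sqrt{HSAK}\big).$$

*(b) For some $\mathcal D$, every sum of consecutive rewards in an episode lies in $[-1,1]$, and*
$$\mathbb E[\mathrm{Reg}_K]=\Omega\big(\sqrt{HSAK}/\ln^{3/2}H\big).$$

The proof is in Appendix A. Once $u\ge\ln H$, part (a) gives the rate $\sqrt{HSAK}$, which is achievable with no assumption on the returns. Part (b) shows that the polynomial loss persists even when the running balance is surely bounded.

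**Proof sketch for Theorem 1.** An episode follows a chain of $n\approx H$ states. At each state, one action is better than the others by $\Delta$. The noise must hide a change of $\Delta$ in any single reward while keeping all partial sums small.

Independent noise on the rewards makes the partial sums too large. Independent noise on the partial sums hides too little: changing one reward shifts all later partial sums, and the learner can average them.

We instead add independent noise of size $\sigma$ to each unnormalized Haar coefficient of the reward sequence. A partial sum involves $O(\ln n)$ coefficients, so its variance is $O(\sigma^2\ln n)$. A single reward also affects only $O(\ln n)$ coefficients, so one episode carries information $O(\Delta^2\ln n/\sigma^2)$ about it. Taking $\sigma^2\approx1/\ln n$ turns every state into a bandit problem with effective noise $1/\ln n$. The regrets of these problems add up. ∎

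**Negative correlations in semi-bandits.** For semi-bandits with covariance matrix $\Sigma$, Zhou et al. (2024) prove regret
$$\tilde O\Big(\sqrt{K\textstyle\sum_i\max_{a\ni i}\sum_{j\in a}(\Sigma_{ij})_+}\Big),$$
where an action $a$ is a set of items. Their lower bound has the same form without the positive parts, and they leave open whether negative entries can be exploited.

The positive parts cannot be dropped in general. Take $S=H=n+1$ and $u=\ln H$ in our construction, with $n$ a power of two. This gives a semi-bandit with $nA$ items. Each sum $\sum_{j\in a}\Sigma_{ij}$ is the covariance of one reward with the return, which is at most $1/n$ by (3). The expression without positive parts is then at most $\sqrt{AK}$, while the regret is $\Omega(n\sqrt{AK})$.

### 3.1 A matching algorithm

Algorithm 1 is mirror descent over occupancy measures (Zimin and Neu, 2013). Its regularizer combines the Tsallis entropy with a log-barrier, as in Jin and Luo (2020). The new ingredient is the estimator.

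> **Algorithm 1**
>
> **Input:** $P$, parameters $\eta\in(0,\infty]$ and $\gamma>0$, and a reward estimator.
>
> Let $\Psi(q)=-\frac2\eta\sum_e\sqrt{q(e)}-\gamma\sum_e\ln q(e)$, with Bregman divergence $D_\Psi$. Set $q_1=\arg\min_{\mathcal Q}\Psi$.
>
> For $k=1,\dots,K$:
> 1. Run $\pi_{q_k}$ for one episode and form the estimate $\hat r_k$.
> 2. Set $q_{k+1}=\arg\max_{q\in\mathcal Q}\ \langle q,\hat r_k\rangle-D_\Psi(q,q_k)$.

Suppose that an episode of $\pi_q$ visits the pairs $e_t=(s_t,a_t)$ and yields rewards $y_1,\dots,y_\tau$. Given weights $w_0=1$ and $w_1,\dots,w_H\in[0,1]$, define
$$y_t^-=\sum_{i<t}w_{t-i}\,y_i,\qquad y_t^+=\sum_{i>t}w_{i-t}\,y_i,$$
$$\alpha_t=y_t^-+y_t+y_t^+,\qquad\beta_t=y_t^-+y_{t-1}^+ .$$
Our estimator is
$$\hat r(s,a)=\sum_{t=1}^\tau\left(\frac{\alpha_t\,\mathbb I\{e_t=(s,a)\}}{q(s,a)}-\frac{\beta_t\,\mathbb I\{s_t=s\}}{q(s)}\right).\tag{1}$$

If $w_m=0$ for all $m\ge1$, this is ordinary importance weighting. If all weights equal one, then $\alpha_t=\beta_t=G$, which gives the estimator of Maiti et al. (2025) up to their additive shifts. For $u=1$, both extremes lead to regret $\sqrt{HSAK}$. We use importance weighting when $u>\ln H$. Otherwise we let the weights decay logarithmically:
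$$w_m=\frac1\lambda\sum_{i=m+1}^H\frac1i,\qquad\lambda=\sum_{i=1}^H\frac1i.\tag{2}$$

**Theorem 2.** *Run Algorithm 1 with this estimator, $\eta=1/(\rho\sqrt K)$ and $\gamma=4H$. For every instance in $\mathcal M(H,u)$ and $K\ge2$,*
$$\mathbb E[\mathrm{Reg}_K]=O\big(\rho\sqrt{HSAK}+HSA\ln K\big).$$

The proof is in Appendix B.

**Proof sketch for Theorem 2.** For any weights, (1) estimates differences between policy values without bias. The terms $y^-$ cancel in expectation because actions are drawn from $\pi_q$. The terms $y^+$ cancel by flow conservation.

For the weights (2), summation by parts shows that $\lambda\alpha$ and $\lambda\beta$ are essentially the discrete Hilbert transform of the partial sums of $y$. The triangle inequality would lose a factor $\ln H$ on this transform. The transform is bounded on $\ell^4$, however, so $\alpha_t$ and $\beta_t$ have average size $O(u/\ln H)$. ∎

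**Corollary 3.** *Let $3\le H\le S$, $A\ge2$ and $K\ge HSA\ln^4(SA)$. With known transitions, the minimax expected regret over $\mathcal M(H,u)$ is $\Theta(\rho\sqrt{HSAK})$.*

*Proof.* In this range $HSA\ln K=O(\sqrt{HSAK}/\ln H)$, and $\rho\ge1/\ln H$. Apply Theorems 1 and 2. ∎

For comparison, take the instances of Theorem 1(a) with $u=\ln H$ and keep only the first term of the noise (3). No return from $s_{\rm init}$ changes, and now $R_{\max}\le1$. A learner that sees only trajectories and returns therefore suffers regret $\Omega(\sqrt{HSAK})$ on $\mathcal M(H,1)$. Corollary 3 improves on this by exactly a factor of order $\ln H$.

### 3.2 Unbounded horizon

Theorem 1 is strongest at $H=S$. When $R\le1$, longer episodes cannot make the problem much harder.

**Proposition 4.** *For any SP instance and $K\ge2$, a learner that knows $P$ and $R$ can achieve*
$$\mathbb E[\mathrm{Reg}_K]=O\Big(R\sqrt{SAK(S\ln A+\ln K)}\Big).$$

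This is a standard linear-bandit bound, obtained by elimination with robust estimates (see Camilleri et al., 2021). Appendix B includes the short proof.

## 4 Stochastic Longest Path (SLP) and Stochastic Shortest Path (SSP)

When all rewards have one sign, a sum of squared rewards is at most the square of their sum. This is enough for the usual log-barrier analysis (Wei and Luo, 2018; Chen et al., 2021).

**Proposition 5.** *Consider an SLP or SSP instance. Let $B\ge0$ be an upper bound on the optimal value of $(P,r)$ at every state, for every $r$ in the support of $\mathcal D$. For $K\ge2$, a learner that knows $P$, $R$ and $B$ can achieve*
$$\mathbb E[\mathrm{Reg}_K]=O\big(R\sqrt{SAK\ln K}+BSA\ln K\big).$$
*For SSP one can take $B=0$. If episodes have bounded length, $B$ can be replaced by $1$.*

The proof is in Appendix C. The signs that matter are those of the realized rewards, since the mean reward function in Theorem 1 is non-negative.

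## 5 Conclusions and Open Problems

Cancellation is free in SP when the rewards are known. When they vary across episodes and must be learned, it costs a factor $\sqrt H/\ln H$ at unit scale. This separates general SP polynomially from both of its one-signed special cases.

Three questions remain. First, our upper bounds use knowledge of $P$, and we have not shown that the exact rate of Corollary 3 is attainable without it. Second, under the sure bound of Theorem 1(b), our upper and lower bounds differ by $\sqrt{\ln H}$. Third, for instances with cycles and $R\gg1$, we do not know whether the extra term is of order $RS\sqrt{AK}$ or only $S\sqrt{AK}$.

## Appendix A. Lower Bound for General Stochastic Path

### A.1 The construction

Let $n=2^\ell$ be the largest power of two with $n\le H-1$, and let $W=\lfloor(S-1)/n\rfloor$. Then $\ell\ge1$, $H/2\le n<H$ and $S/2\le nW<S$.

**Transitions.** There are $W$ chains of $n$ states each. At $s_{\rm init}$, every action has reward zero and leads to the first state of a uniformly random chain. Within a chain, every action leads to the next state, and the last state leads to $g$. Any leftover states lead to $g$ with reward zero.

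**Noise.** For $1\le j\le\ell$, let $\mathcal I_j$ be the partition of $[n]$ into consecutive intervals of length $2^j$. For $I\in\mathcal I_j$, let $\chi_I\in\mathbb R^n$ equal $+1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Together with the all-ones vector $\mathbf 1$, these vectors form an orthogonal basis of $\mathbb R^n$.

Fix numbers $\sigma_0,\dots,\sigma_\ell$ with $0<\sigma_j\le\max\{j,1\}/4$. Let $Z_0$ and the $Z_I$ be independent, each with density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Set
$$\xi=\frac{\sigma_0Z_0}{n}\mathbf 1+\sum_{j=1}^\ell\sum_{I\in\mathcal I_j}\frac{\sigma_jZ_I}{2^j}\chi_I .\tag{3}$$
Thus $\langle\xi,\mathbf 1\rangle=\sigma_0Z_0$, and $\langle\xi,\chi_I\rangle=\sigma_jZ_I$ for $I\in\mathcal I_j$.

**Rewards.** Each chain state $x$ has a good action $\theta(x)\in[A]$. If $x$ is at position $h$ of its chain, then
$$r(x,a)=\xi_h+\Delta\,\mathbb I\{a=\theta(x)\},\qquad\text{where}\quad\Delta=\frac1{11}\sqrt{\frac{AW}{KJ}},\quad J=\sum_{j=0}^\ell\sigma_j^{-2}.$$
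The vector $\xi$ is redrawn in every episode, while $\theta$ stays fixed. Since $J\ge16$ and $K\ge HSA\ge n^2WA$, we have $n\Delta\le1/44$.

**Lemma 6.** *All rewards and all returns from $s_{\rm init}$ lie in $[-1,1]$, and $B_\star\le1$. Moreover,*
$$R_{\max}\le\tfrac1{44}+\Big(\sum_j\sigma_j^2\Big)^{1/2},$$
*and every sum of consecutive rewards in an episode has absolute value at most $\frac1{44}+\sum_j\sigma_j$.*

*Proof.* We have $|\xi_h|\le\frac18+\frac14\sum_{j\ge1}j2^{-j}=\frac58$ and $|\sum_h\xi_h|\le\frac14$. The good actions contribute at most $n\Delta\le1/44$ to any sum, and $B_\star=n\Delta$. This proves the first sentence.

Let $F\subseteq[n]$ be an interval. The sum of $\chi_I$ over $F$ vanishes if $I\subseteq F$ or $I\cap F=\emptyset$. At each level $j$, at most two intervals $I$ remain, and for each of them the sum has absolute value at most $2^{j-1}$. Hence $\sum_{h\in F}\xi_h=\sum_{j=0}^\ell\sigma_jY_j$ for independent, centered variables $Y_j\in[-1,1]$. The noise does not depend on the actions, so both remaining claims follow. ∎

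### A.2 The information in one reward

For densities $p$ and $p'$, let
$$d(p,p')=\frac12\int\big(\sqrt p-\sqrt{p'}\big)^2=1-\int\sqrt{pp'}.$$
Let $f$ be the density of $\xi$, and let $\mathbf 1_h$ be the $h$-th unit vector.

**Lemma 7.** *For every $h\in[n]$, we have $d\big(f,f(\cdot-\Delta\mathbf 1_h)\big)\le\epsilon$, where $\epsilon=\pi^2\Delta^2J/8$.*

*Proof.* The function $\sqrt\varphi$ is Lipschitz on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Therefore $d(\varphi,\varphi(\cdot-t))\le\pi^2t^2/8$.

The map $Z\mapsto\xi$ is a linear bijection, so it preserves $d$. Shifting $\xi$ by $\Delta\mathbf 1_h$ shifts $Z_0$ by $\Delta/\sigma_0$. At each level $j$, it shifts exactly one $Z_I$, by $\pm\Delta/\sigma_j$. Finally, $d$ is subadditive over product densities, because $1-\prod_i(1-d_i)\le\sum_id_i$. ∎

### A.3 Bounding the regret

**Lemma 8.** *If the good actions are independent and uniform, then every learner has*
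$$\mathbb E[\mathrm{Reg}_K]\ge\frac1{352}\sqrt{HSAK/J}.$$

*Proof.* The noise collected in an episode is $\sigma_0Z_0$, whatever the learner does. The expected regret is therefore $\Delta$ times the expected number of *mistakes*, meaning visits to a chain state $x$ at which $\theta(x)$ is not played.

Fix a chain state $x$, at position $h$. Condition on the good actions at all other states, on the learner's random seed, and on the chains drawn in all $K$ episodes. The number $m$ of visits to $x$ is now fixed. Each action is a function of the earlier rewards, and we extend these functions arbitrarily to reward sequences that cannot occur.

Let $\mathbb P_a$ be the law of the observations when $\theta(x)=a$. Let $\mathbb P_0$ be their law when $x$ has no good action.

*Step 1: one episode.* Fix the history before episode $k$. Let $p_0$ and $p_a$ be the conditional densities of the reward vector $y\in\mathbb R^n$ observed along the chain, and put $d_k^a=d(p_0,p_a)$. If the episode avoids $x$, then $d^a_k=0$. Suppose that it visits $x$.

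Under $\mathbb P_0$, we have $y=\xi+b(y)$, where $b_i(y)\in\{0,\Delta\}$ depends only on $y_1,\dots,y_{i-1}$. The map $U(y)=y-b(y)$ translates each coordinate by a function of the earlier ones. It is thus a bijection, and it preserves Lebesgue measure by Fubini's theorem. The same reasoning applies under $\mathbb P_a$. Writing $a_h(y)$ for the action played at $x$, we obtain
$$p_0(y)=f(U(y)),\qquad p_a(y)=f\big(U(y)-\Delta\,\mathbb I\{a_h(y)=a\}\mathbf 1_h\big).$$
For each $y$, the indicator equals one for exactly one $a$. Substituting $z=U(y)$ and using Lemma 7 gives
$$\sum_{a=1}^Ad_k^a=\frac12\int\Big(\sqrt{f(z)}-\sqrt{f(z-\Delta\mathbf 1_h)}\Big)^2dz\le\epsilon.$$
Consequently, $\sum_k\sum_ad_k^a\le m\epsilon$ along every history.

*Step 2: all episodes.* Let $L_k^a$ be the product of the ratios $p_a/p_0$ over the first $k$ episodes. It is defined $\mathbb P_0$-almost surely. Put $X_k=\sqrt{L_k^a}$, so that $X_0=1$. Under $\mathbb P_0$ and given the past, $X_k^2$ has mean at most $X_{k-1}^2$, and $X_k$ has mean $X_{k-1}(1-d_k^a)$. Hence
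$$\mathbb E_0\big[(X_k-1)^2\mid\text{past}\big]\le(X_{k-1}-1)^2+2X_{k-1}d_k^a.$$
Stop the process when $|X_k-1|\ge\frac12$ first occurs. Until then $X_k<\frac32$, so the stopped value of $(X_K-1)^2$ has mean at most $3\,\mathbb E_0\sum_kd_k^a$. Markov's inequality and Step 1 give
$$\sum_a\mathbb P_0\big(L_K^a\le\tfrac14\big)\le12m\epsilon.$$

*Step 3: counting mistakes.* Let $N_a$ be the number of times $a$ is played at $x$. Since $0\le m-N_a\le m$,
$$\mathbb E_a[m-N_a]\ge\mathbb E_0\big[L_K^a(m-N_a)\big]\ge\tfrac14\Big(m-\mathbb E_0N_a-m\,\mathbb P_0\big(L_K^a\le\tfrac14\big)\Big).$$
Average over $a$, using $\sum_aN_a=m$ and $A\ge2$. The conditional expected number of mistakes at $x$ is at least $m/8-3m^2\epsilon/A$.

Now remove the conditioning. The count $m$ is binomial with mean $\mu=K/W\ge1$, so $\mathbb E m^2\le2\mu^2$. Our choice of $\Delta$ gives $\epsilon=\pi^2A/(968\mu)\le A/(96\mu)$. The expected number of mistakes at $x$ is therefore at least $\mu/16$. Summing over the $nW$ chain states,
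$$\mathbb E[\mathrm{Reg}_K]\ge\frac{nK\Delta}{16}=\frac1{176}\sqrt{\frac{n\cdot nW\cdot AK}{J}}\ge\frac1{352}\sqrt{\frac{HSAK}{J}}.\qquad∎$$

**Proof of Theorem 1.** Note that $\ell+1\le3\ln H$. For (a), take
$$\sigma_j=\tfrac14\min\Big\{\max\{j,1\},\ \frac u{\sqrt{\ell+1}}\Big\}.$$
Lemma 6 gives $R_{\max}\le\frac1{44}+\frac u4\le u$. Also $J\le16\big(3+(\ell+1)^2/u^2\big)\le192/\rho^2$.

For (b), take $\sigma_j=1/(2\ell+2)$ for all $j$. By Lemma 6, consecutive sums have absolute value at most $\frac1{44}+\frac12$. Here $J=4(\ell+1)^3$.

In both cases, some fixed $\theta$ has expected regret at least the average in Lemma 8. ∎

## Appendix B. Upper Bounds for General Stochastic Path

Until the proof of Proposition 4, the instance belongs to $\mathcal M(H,u)$. No state can be visited twice in an episode, since a reachable cycle could be repeated more than $H$ times with positive probability. In particular, $s_{\rm init}$ has no incoming transitions.

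We first study one episode of $\pi_q$, for a strictly positive $q\in\mathcal Q$. Its trajectory is independent of the reward function $r$.

### B.1 Unbiasedness

**Lemma 9.** *For any weights and any $q'\in\mathcal Q$, the estimator (1) satisfies $\mathbb E\langle q'-q,\hat r\rangle=\langle q'-q,\bar r\rangle$.*

*Proof.* Condition on $r$. Put $v(e)=q'(e)/q(e)$ and $v(s)=q'(s)/q(s)$. Since $v(s_{\rm init})=1$ and $y_\tau^+=0$,
$$\langle q',\hat r\rangle=\sum_{t=1}^\tau y_tv(e_t)+\sum_{t=1}^\tau y_t^-\big(v(e_t)-v(s_t)\big)+\sum_{t=1}^{\tau-1}y_t^+\big(v(e_t)-v(s_{t+1})\big)-y_0^+.$$
The first sum has mean $\langle q',r\rangle$. The second has mean zero, because $y_t^-$ is determined before $a_t$ is drawn and $\sum_a\pi_q(a\mid s)v(s,a)=v(s)$.

For the third sum, recall that the policy is stationary and that the weights depend only on time differences. Given the trajectory up to $s_{t+1}=s$, the mean of $y_t^+$ is therefore a function $\psi(s)$ of $s$ alone. The third sum has mean
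$$\sum_{s\ne s_{\rm init}}\psi(s)\sum_eq(e)P(s\mid e)\big(v(e)-v(s)\big)=\sum_{s\ne s_{\rm init}}\psi(s)\big(q'(s)-q(s)v(s)\big)=0,$$
where we used the flow constraints for $q'$ and $q$.

The last term, $y_0^+$, does not depend on $q'$. Subtract the same identity for $q'=q$ and average over $r$. ∎

### B.2 Bounding the variance

For a fixed trajectory, regard $y_t$, $\alpha_t$, $\beta_t$ and the partial sums $G_i=\sum_{t\le i}y_t$ as functions of $r$. They belong to the Hilbert space $L^2(\mathcal D)$, whose norm we denote by $\|\cdot\|$. These norms are random only through the trajectory.

**Lemma 10.** $\mathbb E\max_{i\le\tau}\|G_i\|^4=O(u^4)$.

*Proof.* We use Ottaviani's argument. From any starting state, $\mathbb E\|G_\tau\|^2\le u^2$, so $\mathbb P(\|G_\tau\|\ge2u)\le\frac14$.

Let $\nu$ be the first $i$ with $\|G_i\|\ge4u$. Given that $\nu$ exists, the Markov property shows that $\|G_\tau-G_\nu\|<2u$ with probability at least $\frac34$. In that case $\|G_\tau\|\ge2u$. Hence $\nu$ exists with probability at most $\frac13$.

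Since $\|y_t\|\le1\le u$, we also have $\|G_\nu\|\le5u$. Restarting the argument after time $\nu$ gives $\mathbb P(\max_i\|G_i\|\ge5mu)\le3^{-m}$ for all integers $m\ge1$. This tail bound proves the claim. ∎

**Lemma 11.** *With the weights used in Theorem 2,*
$$\mathbb E\sum_{t=1}^\tau\big(\|\alpha_t\|^4+\|\beta_t\|^4\big)=O(H\rho^4).$$

*Proof.* If $u>\ln H$, then $\alpha_t=y_t$, $\beta_t=0$ and $\rho=1$, so the claim is immediate.

Otherwise the weights are given by (2), and $w_{m-1}-w_m=1/(\lambda m)$. Summation by parts yields
$$\alpha_t=w_{\tau-t}G_\tau+\frac1\lambda\sum_{i=1}^{\tau-1}\kappa(i-t)G_i,\qquad\beta_t=w_{\tau-t+1}G_\tau+\frac1\lambda\sum_{i=1}^{\tau-1}\kappa'(i-t)G_i,$$
where
$$\kappa(m)=\begin{cases}\frac1{m+1}&m\ge0,\\[2pt]\frac1m&m\le-1,\end{cases}\qquad\kappa'(m)=\begin{cases}\frac1{m+2}&m\ge0,\\[2pt]0&m=-1,\\[2pt]\frac1m&m\le-2.\end{cases}$$
Each kernel differs from the Hilbert kernel $\mathbb I\{m\ne0\}/m$ by a sequence of $\ell^1$ norm at most $3$. By Lemma 13 and the triangle inequality, both kernels act boundedly on $\ell^4(\mathbb Z;L^2(\mathcal D))$, with universal constants.

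For the boundary terms, we have $\lambda w_m\le1+\ln\frac H{m+1}$ for $0\le m<H$, and $w_H=0$. Therefore
$$\sum_{m=0}^{H}w_m^4\le\frac H{\lambda^4}\int_0^1(1-\ln x)^4\,dx=\frac{65H}{\lambda^4}.$$
Together these estimates show that every trajectory satisfies
$$\sum_{t=1}^\tau\big(\|\alpha_t\|^4+\|\beta_t\|^4\big)=O\Big(\frac H{\lambda^4}\max_{i\le\tau}\|G_i\|^4\Big).$$
Apply Lemma 10 and use $\lambda\ge\ln H$. ∎

### B.3 Bounding the regret

**Proof of Theorem 2.** Fix an episode and condition on the past. Write $q=q_k$ and $z(e)=q(e)\hat r_k(e)$. At unvisited states $z$ vanishes, and at $s_t$ it equals
$$z(s_t,a)=\alpha_t\mathbb I\{a=a_t\}-\beta_t\,\pi_q(a\mid s_t).$$
Thus $|z|\le2H=\gamma/2$. Using $\sum_a\pi_q(a\mid s_t)^{3/2}\le1$ and $q(s_t)\ge q(e_t)$, we get
$$\sum_e\frac{z(e)^2}{\sqrt{q(e)}}\le2\sum_{t=1}^\tau\frac{\alpha_t^2+\beta_t^2}{\sqrt{q(e_t)}}.$$
Take the expectation over $r$ first, and then apply the Cauchy–Schwarz inequality over the trajectory:
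$$\mathbb E\sum_e\frac{z(e)^2}{\sqrt{q(e)}}\le2\sqrt{\mathbb E\sum_t\frac1{q(e_t)}}\ \sqrt{2\,\mathbb E\sum_t\big(\|\alpha_t\|^4+\|\beta_t\|^4\big)}=O\big(\rho^2\sqrt{HSA}\big).$$
The last step uses $\mathbb E\sum_t1/q(e_t)\le SA$ and Lemma 11.

By Lemma 9, we may apply Lemma 12. Since $R\le H$ and $T_{\max}\le H$, it gives
$$\mathbb E[\mathrm{Reg}_K]=O\Big(\frac{\sqrt{HSA}}\eta+HSA\ln K+\eta K\rho^2\sqrt{HSA}\Big).$$
Substituting $\eta=1/(\rho\sqrt K)$ completes the proof. ∎

**Proof of Proposition 4.** Start with all $A^S$ stationary deterministic policies active, and let $q^\pi$ be the occupancy measure of $\pi$. We proceed in phases $j=1,2,\dots$

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution on the active policies whose matrix $M=\mathbb E[q^{\pi'}(q^{\pi'})^\top]$ has the following property. Every active $q^\pi$ lies in the range of $M$ and satisfies $(q^\pi)^\top M^+q^\pi\le SA$, where $M^+$ is the pseudoinverse.

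In each episode of the phase, draw $\pi'$ from this distribution and observe its return $G$. For each active $\pi$, the variable $(q^\pi)^\top M^+q^{\pi'}G$ has mean $\langle q^\pi,\bar r\rangle$ and second moment at most $R^2SA$.

Given $N\ge O(\ln\frac1\delta)$ samples of variance $\sigma^2$, the median-of-means estimator has error $O(\sigma\sqrt{\ln(1/\delta)/N})$ with probability $1-\delta$ (Lugosi and Mendelson, 2019). Put $\iota=\ln(A^SK^2)$. A phase of $n_j=\Theta(4^jSA\iota)$ episodes then estimates all active values within $2^{-j}R$, except with probability $K^{-2}$. At the end of the phase, discard the policies whose estimate is more than $2^{1-j}R$ below the best estimate.

With probability at least $1-1/K$, an optimal policy always survives, and every policy played in phase $j$ has gap at most $2^{3-j}R=O(R\sqrt{SA\iota/n_j})$. The phase lengths grow geometrically, so these gaps sum to $O(R\sqrt{SAK\iota})$ over $K$ episodes. The failure event adds at most $2R$. ∎

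## Appendix C. Upper Bound for Stochastic Longest and Shortest Path

**Proof of Proposition 5.** Run Algorithm 1 with $\eta=\infty$ and $\gamma=2B+R\sqrt{K/(SA\ln K)}$. In an episode of $\pi_q$, let $N(e)$ be the number of visits to $e$. Let $p(e)=\mathbb P(N(e)\ge1)$, which the learner can compute from $P$. Use the unbiased estimator
$$\hat r(e)=\frac{r(e)\,\mathbb I\{N(e)\ge1\}}{p(e)},$$
and put $z(e)=q(e)\hat r(e)$.

The ratio $q(e)/p(e)$ is the expected number of visits to $e$ when we start with $e$ and then follow $\pi_q$. For SLP, $z(e)$ is therefore at most the value of that policy under $r$, which is at most $B$. For SSP, $z(e)\le0$. If episodes have bounded length, then $q(e)=p(e)$ and $z(e)\le1$, so $B$ may be replaced by $1$. In every case $z(e)\le\gamma/2$.

By the Cauchy–Schwarz inequality, $q(e)^2\le p(e)\,\mathbb EN(e)^2$. Since $N$ and $r$ are independent and $r$ has one sign,
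$$\mathbb E\sum_ez(e)^2=\sum_e\frac{q(e)^2}{p(e)}\mathbb E\,r(e)^2\le\mathbb E\sum_e\big(N(e)r(e)\big)^2\le\mathbb E\Big(\sum_eN(e)r(e)\Big)^2\le R^2.$$
Lemma 12 now bounds the expected regret by $2R+\gamma SA\ln K+KR^2/\gamma$, which has the stated order. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 12.** *Suppose that in every episode of Algorithm 1, $\mathbb E[\langle q-q_k,\hat r_k\rangle\mid\text{past}]=\langle q-q_k,\bar r\rangle$ for all $q\in\mathcal Q$. Suppose also that $z_k(e)=q_k(e)\hat r_k(e)\le\gamma/2$ for all $e$. Then*
$$\mathbb E[\mathrm{Reg}_K]\le2R+\frac2\eta\sqrt{T_{\max}SA}+\gamma SA\ln K+\mathbb E\sum_{k,e}z_k(e)^2\min\Big\{\frac1\gamma,\frac{9\eta}{4\sqrt{q_k(e)}}\Big\}.$$

*Proof.* Let $q^\star$ be an optimal occupancy measure, and put $q^\circ=(1-\frac1K)q^\star+\frac1Kq_1$. Comparing with $q^\circ$ in place of $q^\star$ costs at most $2R$.

The optimality condition for $q_{k+1}$ gives
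$$\langle q^\circ-q_k,\hat r_k\rangle\le D_\Psi(q^\circ,q_k)-D_\Psi(q^\circ,q_{k+1})+\Big[\langle q_{k+1}-q_k,\hat r_k\rangle-D_\Psi(q_{k+1},q_k)\Big].$$
The first two terms telescope. Because $q_1$ minimizes $\Psi$ and $q^\circ\ge q_1/K$,
$$D_\Psi(q^\circ,q_1)\le\Psi(q^\circ)-\Psi(q_1)\le\frac2\eta\sum_e\sqrt{q_1(e)}+\gamma SA\ln K.$$
Also $\sum_e\sqrt{q_1(e)}\le\sqrt{T_{\max}SA}$.

The bracket is a sum over pairs $e$. With $x=q_{k+1}(e)/q_k(e)$ and $z=z_k(e)$, the term for $e$ is
$$z(x-1)-\frac{\sqrt{q_k(e)}}\eta(\sqrt x-1)^2-\gamma(x-1-\ln x).\tag{4}$$
Dropping the middle term and maximizing over $x>0$ gives $-z-\gamma\ln(1-z/\gamma)$. This is at most $z^2/\gamma$ because $z\le\gamma/2$.

For the other bound, first suppose that $x\ge4$. Then $\ln x\le(x-1)/2$, so (4) is non-positive. If $x<4$, then $z(x-1)\le3|z||\sqrt x-1|$. Dropping the last term of (4) and maximizing the resulting quadratic gives $9\eta z^2/(4\sqrt{q_k(e)})$.

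Sum over $k$ and $e$ and take expectations. ∎

**Lemma 13** (Riesz, 1928; Marcinkiewicz and Zygmund, 1939). *There is a universal constant $C$ such that every finitely supported sequence $(x_i)_{i\in\mathbb Z}$ in a real Hilbert space satisfies*
$$\sum_{t\in\mathbb Z}\Big\|\sum_{i\ne t}\frac{x_i}{i-t}\Big\|^4\le C\sum_{i\in\mathbb Z}\|x_i\|^4.$$

The scalar case is Riesz's theorem for the discrete Hilbert transform. For the vector case, let $\zeta$ be a standard Gaussian vector in the span of the $x_i$. Apply the scalar case to the numbers $\langle\zeta,x_i\rangle$, take expectations, and use $\mathbb E\langle\zeta,x\rangle^4=3\|x\|^4$.
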